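# Sharp minimum degree conditions for vertex connectivity augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson and Jordán gave a min-max formula for the number of new edges needed to make a $k$-independence free graph $k$-connected. It applies to all graphs of minimum degree at least $2k-2$. We determine how far this degree bound can be lowered: for every $k\ge 8$ the answer is $\lfloor 3k/2\rfloor-3$.

The graphs which show that this value is sharp contain two independent deficient pairs. We prove that this is the only new obstruction when the minimum degree is at least $\lceil 4k/3\rceil-2$. This gives a new min-max formula and a polynomial algorithm for these graphs, with $k$ part of the input and no assumption on the initial connectivity. The degree bound for the new formula is sharp for every $k\ge4$. The proofs use a new splitting off theorem which holds for all graphs.

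## 1 Introduction

Let $k\ge2$ and let $G=(V,E)$ be a simple graph on at least $k+1$ vertices. We denote by $a_k(G)$ the least number of new edges whose addition makes $G$ $k$-vertex-connected. Jackson and Jordán [7] showed that $a_k(G)$ can be computed in polynomial time for each fixed $k$. Végh [11] gave a min-max formula and a polynomial algorithm when $k$ is arbitrary and $G$ is $(k-1)$-connected, following work of Jordán [8] and of Liberman and Nutov [10]. The directed problem was solved by Frank and Jordán [5]. The complexity of the general undirected problem is listed as open by Korhonen and Thorup [9].

To describe our results we need three lower bounds. For $X\subseteq V$ let $N(X)$ be the set of neighbours of $X$ in $V-X$, and put $n(X)=|N(X)|$. A non-empty set $X$ is a *fragment* if $X\cup N(X)\ne V$. Let $t(G)$ be the maximum of $\sum(k-n(X_i))$ over families of disjoint fragments. Let $b(G)$ be the largest number of components left by deleting $k-1$ vertices. Both $\lceil t(G)/2\rceil$ and $b(G)-1$ are lower bounds for $a_k(G)$.

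A *pair* $A=(A^-,A^+)$ consists of two disjoint non-empty vertex sets, its *sides*, with no edge between them. Its *separator* is $S(A)=V-A^--A^+$ and its *deficiency* is $p(A)=k-|S(A)|$. It is *deficient* if $p(A)>0$. A new edge *connects* $A$ if it has one end in each side. By Menger's theorem, every augmenting set has at least $p(A)$ edges connecting $A$.

Two pairs are *independent* if no new edge can connect both. Equivalently, a side of one lies in the separator of the other. Our third lower bound is
$$c(G)=\max\{p(A)+p(B): A,B\text{ are independent deficient pairs}\}.$$
If there are no such pairs, then $G$ is called *$k$-independence free* and we put $c(G)=0$.

The central structural result of [7] is that every $k$-independence free graph satisfies
$$a_k(G)=\max\{\lceil t(G)/2\rceil,\ b(G)-1\}.\tag{1}$$
Independence free graphs were later used for minimum cost network design [3], and the version of (1) for graphs with large $a_k(G)$ has been applied in rigidity theory [1].

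As noted in [7], a graph with minimum degree $\delta(G)\ge2k-2$ is $k$-independence free. Two disjoint copies of $K_{2k-2}$ show that $2k-3$ is not enough for independence freeness. We prove that (1) nevertheless survives well below this degree, and we find the exact point at which it fails.

* For $k\ge8$, formula (1) holds whenever $\delta(G)\ge\lfloor3k/2\rfloor-3$, and fails for a graph of minimum degree $\lfloor3k/2\rfloor-4$ (Theorem 5.7). At minimum degree $(3/2-\varepsilon)k$, with $0<\varepsilon<1/2$ fixed, its error can be linear in $k$.

* If $\delta(G)\ge\lceil4k/3\rceil-2$, then
$$a_k(G)=\max\{\lceil t(G)/2\rceil,\ b(G)-1,\ c(G)\},\tag{2}$$
and an optimal augmenting set can be found in polynomial time (Theorems 5.5 and 6.1). For every $k\ge4$, formula (2) fails for a graph of minimum degree $\lceil4k/3\rceil-3$.

* If $\delta(G)\ge(1+\varepsilon)k$, then $a_k(G)$ is within $O(1/\varepsilon^2)$ of the larger of $b(G)-1$ and half the optimum of the directed problem (Theorem 5.8). For small $\varepsilon$ and large $k$ the difference can be of order $1/\varepsilon$. We do not determine the exact order in this range.

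None of these statements restricts the connectivity of $G$ or the size of $a_k(G)$.

We use the splitting off method [4, 7], but we take the extension from an optimal solution of the directed problem. We show that this solution can be chosen Eulerian, and that its arcs then control the sets which block a split. The examples are in Section 3. Section 4 studies optimal families of pairs, and Section 5 contains the splitting theorem and the min-max formulas.

## 2 Preliminaries

### 2.1 Pairs and arc covers

We call $A^-$ the *tail* and $A^+$ the *head* of $A$, and write $\bar A=(A^+,A^-)$. Put $A\le B$ if $A^-\subseteq B^-$ and $A^+\supseteq B^+$. Let
$$A\wedge B=(A^-\cap B^-,A^+\cup B^+),\qquad A\vee B=(A^-\cup B^-,A^+\cap B^+).$$
The first is a pair if the tails meet, and the second if the heads meet. If both happen, then $A$ and $B$ are *linked*, and
$$p(A)+p(B)=p(A\wedge B)+p(A\vee B).\tag{3}$$
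Two pairs *cross* if they are linked and incomparable. Note that $A$ and $B$ are independent exactly when $A$ is linked to neither $B$ nor $\bar B$.

An arc *covers* $A$ if it starts in $A^-$ and ends in $A^+$. For a multiset $D$ of arcs, let $d_D(A)$ count those which cover $A$. For linked pairs,
$$d_D(A)+d_D(B)\ge d_D(A\wedge B)+d_D(A\vee B).\tag{4}$$
We call $D$ an *arc cover* if $d_D(A)\ge p(A)$ for every pair $A$.

A *family* is a multiset of deficient pairs, and its *value* is the sum of their deficiencies. It is *unlinked* if no two members are linked. It is *half-disjoint* if no new edge connects more than two members; this is the version for pairs of a notion in [7]. Unlinked families are half-disjoint, and reversing a member does not affect half-disjointness.

Let $\nu(G)$ be the maximum value of a half-disjoint family. Adding edges cannot increase $\nu$ or $c$, and
$$\max\{t(G),2c(G)\}\le\nu(G)\le2a_k(G).\tag{5}$$
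We apply the theorem of Frank and Jordán to the digraph obtained by directing each edge of $G$ both ways.

**Theorem 2.1.** [5] *The minimum size of an arc cover equals the maximum value of an unlinked family. A minimum arc cover can be found in polynomial time.*

Counting the arcs which cover the members of a half-disjoint family or their reverses gives, for $\lambda>0$,
$$d_D(A)\ge\lambda p(A)\text{ for all pairs }A\quad\Longrightarrow\quad |D|\ge\lambda\nu(G).\tag{6}$$
Hence the common value in Theorem 2.1 is $\nu(G)$.

### 2.2 Extensions and splittings

An *extension* of $G$ is a function $m:V\to\mathbb Z_{\ge0}$ with $m(A^-)\ge p(A)$ for every pair $A$. This is a $(k,s)$-connected extension in the sense of [7], with $m(v)$ edges from $s$ to $v$. Clearly $t(G)\le m(V)$. The out-degrees of an arc cover form an extension.

A vertex $v$ with $m(v)>0$ is a *terminal*. Two distinct non-adjacent terminals $u,v$ form an *admissible split* if lowering $m(u)$ and $m(v)$ by one gives an extension of $G+uv$.

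**Lemma 2.2.** [7, Lemmas 2.5 and 2.7] *Let $m$ be an extension of a graph which is not $k$-connected. The set of all new edges between terminals is augmenting, and each of its minimal augmenting subsets has at most $m(V)-1$ edges.*

In particular, $a_k(G)\le\nu(G)-1$ whenever $\nu(G)>0$.

## 3 Graphs for Which the Formulas Fail

**Proposition 3.1.** *For $2\le j\le k/3$ there is a graph $G$ with*
$$\delta(G)=\lfloor3(k-j)/2\rfloor-1,\qquad t(G)\le3j,\qquad b(G)\le2,\qquad a_k(G)\ge2j.$$
*Thus the two sides of (1) differ by at least $\lfloor j/2\rfloor$.*

*Proof.* Take disjoint cliques $P$ and $Q$. Let $|Q|=2k$, and let $P$ be the union of disjoint sets $X_1,X_2$, each of size $\lfloor(k-j)/2\rfloor\ge j$. Choose disjoint sets $Y_1,Y_2\subset Q$, each of size $\lceil(k-j)/2\rceil$, and join $X_i$ completely to $Y_i$. The minimum degree is attained on $P$ and is as stated. Since $V$ is the union of two cliques, $b(G)\le2$.

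The pairs $(X_1,Q-Y_1)$ and $(X_2,Q-Y_2)$ are independent and have deficiency $j$. Hence $a_k(G)\ge2j$.

Up to reversal, every pair is obtained by deleting vertices from the sides of one of these two pairs or of $(P,Q-Y_1-Y_2)$. The last has deficiency at most $j$, and each deletion lowers the deficiency by one. We therefore obtain an extension by putting $m=1$ on $j$ vertices in each of $X_1$, $X_2$ and $Q-Y_1-Y_2$. So $t(G)\le3j$. ∎

The second construction is a blow-up of the complete bipartite examples in [7, 8].

**Proposition 3.2.** *For $3\le q\le k-1$ there is a $(k-1)$-connected graph $G$ with*
$$\delta(G)=k-2+\lfloor(k-1)/q\rfloor,\quad t(G)=\nu(G)=2q,\quad b(G)=q,\quad c(G)=2,\quad a_k(G)=2q-2.$$

*Proof.* Put $g=\lfloor(k-1)/q\rfloor$. Let each of $P$ and $Q$ induce a disjoint union of $q$ cliques of size $g$. Join $P$ completely to $Q$, and add $k-1-qg$ vertices adjacent to all other vertices.

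The sides of a pair lie both in $P$ or both in $Q$, and $|V-P|=|V-Q|=k-1$. So the deficient pairs are the bipartitions of $P$, or of $Q$, into unions of the given cliques, and each has deficiency one. An edge set is augmenting exactly when it makes both $P$ and $Q$ connected. The $2q$ cliques give $t(G)\ge2q$, and two directed cycles of length $q$ give an arc cover. The stated values follow. ∎

## 4 Optimal Families of Pairs

A family is *reduced* if it is half-disjoint, has value $\nu(G)$, and has as few members as possible subject to this.

### 4.1 Eulerian arc covers

An unlinked family $A_1,\dots,A_\ell$ of value $\nu(G)$ is *normal* if $A_i\le\bar A_j$ whenever $A_i$ and $\bar A_j$ are linked. Its *dependency graph* $\Gamma$ has an edge $ij$ when this occurs. The two lemmas in this subsection use the uncrossing technique of [5]; compare also the skeletons of [6, 11].

**Lemma 4.1.** *Every graph has a reduced normal family.*

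*Proof.* Choose a reduced family maximising $\sum(|A^-|-|A^+|)^2$. Suppose that two members $A,B$ cross, possibly after a reversal. Replace them by $A\wedge B$ and $A\vee B$. By (3) and (4), the value and half-disjointness are preserved. Both new pairs are deficient, since otherwise we could discard one. The function $|A^-|-|A^+|$ is strictly increasing and satisfies the analogue of (3). Hence the sum of squares increases, a contradiction.

No three members can be oriented to form a chain, since one edge would then connect all three. Thus two members which agree up to reversal are independent of all the others. We orient such members oppositely.

Let $A$ be any remaining member. There cannot be oriented members $B,C$ with $B<A<C$: distinct members would give a chain, and $B\le\bar B$ is impossible. So we may orient $A$ so that no orientation of another member is below it. The resulting family is normal. ∎

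A multiset of arcs is *Eulerian* if in-degree equals out-degree at every vertex.

**Lemma 4.2.** *(a) Every graph has an Eulerian minimum arc cover.*

*(b) The dependency graph $\Gamma$ of a normal family $A_1,\dots,A_\ell$ has no isolated vertex. If no new edge $e$ satisfies $\nu(G+e)\le\nu(G)-2$, then each vertex $i$ has degree at least $2p(A_i)$ in $\Gamma$.*

*Proof.* Fix a normal family and a minimum arc cover $D$. Both $\{A_i\}$ and $\{\bar A_i\}$ are unlinked and have value $|D|$. Hence each arc covers exactly one $A_i$ and exactly one $\bar A_j$, and each of $A_i,\bar A_i$ is covered exactly $p(A_i)$ times. We call $(i,j)$ the *type* of the arc. Then $ij\in E(\Gamma)$, which proves the first assertion of (b).

Let $d_{ij}$ count the arcs of type $(i,j)$. Let $T_i$ be the multiset of starting vertices of the arcs covering $A_i$.

For $\lambda\in\{1,2\}$ we construct a new multiset $D'$. It has $d_{ij}$ arcs labelled $(i,j)$ if $\lambda=1$, and $d_{ij}+d_{ji}$ such arcs if $\lambda=2$. There are $\lambda p(A_i)$ arcs with first label $i$, and equally many with second label $i$. Distribute $\lambda$ copies of $T_i$ arbitrarily as starting vertices of the former, and $\lambda$ copies as end vertices of the latter.

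An arc labelled $(i,j)$ goes from $A_i^-$ to $A_j^-$, and so has type $(i,j)$. Thus $d_{D'}(L)=\lambda p(L)$ for each $L$ in $\mathcal L=\{A_i,\bar A_i:1\le i\le\ell\}$.

We claim that $d_{D'}(Z)\ge\lambda p(Z)$ for every pair $Z$. Suppose not, and choose a violating pair $Z$ which crosses as few members of $\mathcal L$ as possible.

If $Z$ crosses $L\in\mathcal L$, then $Z\wedge L$ or $Z\vee L$ is violating, by (3) and (4). Neither crosses $L$. Moreover, a pair $M$ crossing neither $Z$ nor $L$ does not cross $Z\wedge L$. To see this, suppose $M$ is linked to $Z\wedge L$. Then it is linked to one of $Z,L$, say $Z$. If $Z\le M$ we are done. If $M\le Z$, then $M$ is also linked to $L$, and either $L\le M$ or $M\le Z\wedge L$. The same argument applies to $Z\vee L$. Since no two members of $\mathcal L$ cross, this contradicts the choice of $Z$.

So $Z$ crosses no member of $\mathcal L$. There are three cases.

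**Case 1.** $Z\le A_i$ for some $i$.

No other $A_j$ is below $Z$, since the family is unlinked. So every $A_j$ linked to $Z$ satisfies $Z\le A_j$. An arc covering $A_j$ therefore covers $Z$ exactly when $Z\le A_j$ and the arc starts in $Z^-$. Hence $d_{D'}(Z)=\lambda d_D(Z)$.

**Case 2.** $\bar Z\le A_i$ for some $i$.

The same argument, applied to $\bar Z$ and the reverse of $D'$, gives $d_{D'}(Z)=\lambda d_D(\bar Z)$.

**Case 3.** Neither of the above holds.

An arc of type $(i,j)$ now covers $Z$ exactly when $A_i\le Z\le\bar A_j$, and likewise for $\bar Z$. So $d_{D'}(Z)$ equals $d_D(Z)$ if $\lambda=1$, and $d_D(Z)+d_D(\bar Z)$ if $\lambda=2$.

In no case is $Z$ violating, and the claim follows. Taking $\lambda=1$ proves (a).

Suppose $d_{ij}+d_{ji}\ge2$, and choose $u\in T_i$ and $v\in T_j$. With $\lambda=2$ we may arrange that $D'$ contains each of the arcs $uv$ and $vu$ twice. These four arcs cover no pair of $G+uv$. Deleting them and using (6) gives $\nu(G+uv)\le\nu(G)-2$. If no such edge exists, then $2p(A_i)=\sum_j(d_{ij}+d_{ji})$ is at most the degree of $i$. ∎

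### 4.2 Merging pairs

Fix an integer $r\ge2$ and put $h=\lceil k/(r+1)\rceil$. In this subsection we assume that
$$\delta(G)\ge k+h-2.\tag{7}$$
For $r=2$ this reads $\delta(G)\ge\lceil4k/3\rceil-2$. Condition (7) is preserved when edges are added.

By considering the degree of a vertex in a side $X$ of a pair $A$, we obtain
$$|X|\ge\delta(G)-k+1+p(A)\ge h+p(A)-1.\tag{8}$$
We also have, for deficient pairs $A$ and $B$,
$$A^-\cap B^-\ne\emptyset\ \text{ and }\ A^+\cap B^+=\emptyset\quad\Longrightarrow\quad|B^+|<|A^-|.\tag{9}$$
Indeed, a vertex in both tails has no neighbour in either head, so $|A^+|+|B^+|\le|V|-k<|A^-|+|A^+|$.

**Lemma 4.3.** *If $r+2$ members of a reduced unlinked family have pairwise disjoint tails, then all its members do.*

*Proof.* Extend these members to a maximal subfamily $B_1,\dots,B_q$ with disjoint tails, and suppose there is a further member $A$. Let $B_1,\dots,B_j$ be those whose tails meet $A^-$. Then $j\ge1$, and their heads avoid $A^+$.

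Replace $A,B_1,\dots,B_j$ by the $j$ pairs $A\wedge B_i$. An arc covers at most one of the new pairs, and if it covers one, then it covers an old pair. So half-disjointness is preserved. We have
$$p(A\wedge B_i)=p(B_i)+|A^+|-|B_i^--A^-|.$$
Since $B_{j+1}^-,\dots,B_q^-$ lie in $V-A^-$, (8) gives
$$\sum_{i\le j}|B_i^--A^-|\le|A^+|+k-p(A)-(q-j)h.$$
The value therefore changes by at least
$$(j-1)|A^+|+(q-j)h-k\ge(r+1)h-k\ge0.$$
After discarding non-deficient pairs we have an optimal family with fewer members, a contradiction. ∎

Call $G$ *plain* if it has a reduced family with pairwise disjoint tails. In this case $\nu(G)=t(G)$.

**Lemma 4.4.** *If $G$ is not plain, then $a_k(G)\le\nu(G)/2+r^2+r-1$.*

*Proof.* Take a reduced normal family. By (9), the members with $|A^-|\le|A^+|$ have disjoint tails. By Lemma 4.3 there are at most $r+1$ of them. The same applies to the reversed family, so there are at most $2r+2$ members in all.

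Suppose that a new edge $e$ lowers $\nu$ by at least two. It connects at most two members. Discard each such member of deficiency one, and delete an end of $e$ from the tail of each other such member. These tails remain non-empty by (8). This shows that reduced families of $G+e$ also have at most $2r+2$ members.

Add such edges for as long as possible, obtaining $H$. By Lemma 4.2(b), each member of a reduced normal family of $H$ has deficiency at most $r$. Thus $\nu(H)\le2r(r+1)$, and Lemma 2.2 gives $a_k(H)\le\nu(H)/2+r^2+r-1$. At most $(\nu(G)-\nu(H))/2$ edges were added. ∎

For $r=2$ we can describe the optimum exactly.

**Lemma 4.5.** *Let $r=2$. If $G$ is not plain, then $\nu(G)=2c(G)$. Hence $\nu(G)=\max\{t(G),2c(G)\}$ for every graph satisfying (7).*

*Proof.* By Lemma 4.3, no reduced unlinked family has four pairwise disjoint tails. Take a reduced normal family $A_i=(X_i,W_i)$. If $ij\in E(\Gamma)$, then $X_i\subseteq W_j$. Members at distance two in $\Gamma$ therefore have intersecting heads. So members at distance one or two have disjoint tails. It follows that $\Gamma$ has maximum degree at most two and no cycle of length four or five.

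Suppose $1,2,3,4,5$ is an induced path. Then $X_1$ meets $X_4$ and $X_2$ meets $X_5$. Hence $W_2$ meets $X_4$ and $X_2$ meets $W_4$. This makes $24$ an edge, a contradiction.

Suppose $1,2,3$ is a triangle. As $G$ is not plain, $\Gamma$ has another component, and this contains an edge $ij$. Each of $X_i,X_j$ meets $X_1\cup X_2\cup X_3$. Say $X_i$ meets $X_1$. Then $W_i$ avoids $W_1$, so $X_j$ avoids $X_2\cup X_3$. Thus $X_j$ meets $X_1$, and in the same way $X_i$ avoids $X_2\cup X_3$. Now $X_i,X_j,X_2,X_3$ are pairwise disjoint, a contradiction.

Consequently $\Gamma$ is bipartite. Each colour class consists of pairwise independent pairs, so together with their reverses they form an unlinked family. Each class must therefore have value $\nu(G)/2$. If $I$ is a class with fewest members, then $\{A_i,\bar A_i:i\in I\}$ is reduced. Since $G$ is not plain, $|I|\ge2$.

If $|I|\ge3$, orient and name three of its members $B_1,B_2,B_3$ so that $|B_i^-|\le|B_i^+|$ and $|B_1^-|\le|B_2^-|\le|B_3^-|$. By (9), the tails of $B_1,B_2,B_3,\bar B_3$ are pairwise disjoint, a contradiction. Thus $|I|=2$, and the lemma follows from (5). ∎

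## 5 Graphs with Large Minimum Degree

### 5.1 Unsplittable extensions

Let $D$ be an Eulerian minimum arc cover of a graph $H$, and let $m$ be its out-degree function. Each arc covers some pair, so its ends are distinct and non-adjacent.

The *surplus* of a pair $Z$ is $\sigma(Z)=m(Z^-)-p(Z)\ge0$. We call $Z$ *tight* if $\sigma(Z)=0$ and *dangerous* if $\sigma(Z)\le1$. Since $D$ covers each of $Z$ and $\bar Z$ at least $p(Z)$ times, we have:

> (∗) At most $\sigma(Z)$ arcs start in $Z^-$ and end outside $Z^+$. At most $\sigma(Z)$ arcs end in $Z^-$ and start outside $Z^+$.

If $Y$ is linked to $Z$, then (3) gives
$$\sigma(Y)+\sigma(Z)=\sigma(Y\wedge Z)+\sigma(Y\vee Z).\tag{10}$$
If $Y$ is linked to $\bar Z$, it gives
$$\sigma(Y)+\sigma(Z)=\sigma(Y\wedge\bar Z)+\sigma(Z\wedge\bar Y)+m(Y^--Z^+)+m(Z^--Y^+).\tag{11}$$

Two terminals are *compatible* if every tight pair with one of them in its tail has the other in its head. By (∗), the ends of an arc are compatible. If compatible non-adjacent terminals $u,v$ do not form an admissible split, then a pair witnessing this is dangerous and has both in its tail. We write $Z_{uv}$ for any dangerous pair with $u,v$ in its tail.

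The next theorem needs no degree condition.

**Theorem 5.1.** *Suppose that $m$ has no admissible split. Then:*

*(a) $D$ consists of vertex-disjoint directed cycles of length at least three.*

*(b) Every terminal lies in the tail of a tight pair, and no such tail contains two terminals.*

*(c) For each cycle of length at least four there is a set $K$ of $k-1$ vertices which avoids the cycle and contains all other terminals, such that each component of $H-K$ contains exactly one vertex of the cycle.*

*(d) Terminals on different cycles are not compatible.*

*Proof.* (a) Let $uv$ be an arc. By (∗), $\sigma(Z_{uv})=1$, and every other arc with an end in $Z_{uv}^-$ has its other end in $Z_{uv}^+$. So for consecutive arcs $uv,vw$ we have $w\in Z_{uv}^+$ and $u\in Z_{vw}^+$. In particular $w\ne u$.

Apply (11) to $Z_{uv}$ and $Z_{vw}$. The vertex $v$ contributes to both of the last two terms. Hence $m(v)=1$, which proves (a).

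(b) The same equation shows that $Z_{uv}\wedge\bar Z_{vw}$ is tight, and that its tail contains every terminal of $Z_{uv}^-$ except $v$. Similarly, if $z$ precedes $u$, then $Z_{uv}\wedge\bar Z_{zu}$ is tight and its tail contains every terminal of $Z_{uv}^-$ except $u$. A third terminal in $Z_{uv}^-$ would make these tight pairs linked. Their join would be tight with $u,v$ in its tail, contrary to (∗). Thus, for every arc $uv$ and every choice of $Z_{uv}$,
$$u,v\text{ are the only terminals in }Z_{uv}^-,\quad\text{and}\quad p(Z_{uv})=1.\tag{12}$$

Let $T$ be tight with $u\in T^-$. Both $T^+$ and $Z_{uv}^+$ contain $z$. By (10), $T\vee Z_{uv}$ is dangerous, so it is another choice for $Z_{uv}$. Since $v\in T^+$, (12) shows that $u$ is the only terminal in $T^-$. This proves (b).

It also shows that $w\in T^+$. By symmetry, terminals two steps apart on a cycle are compatible. By (b), compatible terminals are non-adjacent.

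We record a further consequence of (10) and (12).

> (∗∗) Let $x$ be an end of an arc $uv$. Let $Y$ be a dangerous pair linked to $Z_{uv}$, whose tail contains $x$ and a terminal other than $u,v$. Then every terminal compatible with $x$ lies in $Y^+\cup Z_{uv}^+$.

Indeed, $Y\vee Z_{uv}$ is not dangerous, so $Y\wedge Z_{uv}$ is tight.

(c) Let $z,u,v,w$ be consecutive on the cycle, and put $P_1=Z_{zu}$, $P_2=Z_{uv}$ and $P_3=Z_{uw}$. We know that $v\in P_1^+$ and $z,w\in P_2^+$.

If $v\notin P_3^+$, then (∗), applied to the arcs $vw$ and $zu$, gives $z\in P_3^+$. Then $P_3$ is linked to $P_2$, and $v$ contradicts (∗∗). So $v\in P_3^+$. Now $P_3$ is linked to $P_1$, and (∗∗) gives $w\in P_1^+$ and $z\in P_3^+$.

We next use the counting argument of [7, Propositions 2.2 and 2.4]. The four pairs
$$P_1\wedge P_2\wedge P_3,\quad P_1\wedge\bar P_2\wedge\bar P_3,\quad \bar P_1\wedge P_2\wedge\bar P_3,\quad \bar P_1\wedge\bar P_2\wedge P_3$$
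have disjoint tails, containing $u,z,v,w$ respectively. A vertex in exactly $0,1,2$ or $3$ of the separators $S(P_i)$ lies in exactly $0,1,2$ or $4$ of their separators. Put $K=\bigcap S(P_i)$. As $u$ lies in all three tails $P_i^-$, the four surpluses sum to at most
$$\sum_i\sigma(P_i)-2+|K|-k\le|K|-k+1.$$
Hence $|K|\ge k-1$, and (12) gives $S(Z_{zu})=S(Z_{uv})=K$.

Going round the cycle, we obtain the same set $K$ for all its arcs. The set $Z_{zu}^-\cap Z_{uv}^-$ is a union of components of $H-K$, and $u$ is its only terminal. So each component which meets the cycle contains just one terminal.

Let $U$ be the union of these components. If $V-K-U$ were non-empty, then $(U,V-K-U)$ would be a deficient pair covered by no arc. This proves (c).

(d) Let $x,y$ lie on different cycles. Suppose that one of these cycles, say that of $x$, has length at least four. By (c), $y\in K$, and the component of $H-K$ containing $x$ is the tail of a tight pair with separator $K$. So $x,y$ are not compatible.

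Now let both cycles be triangles, and suppose that $x,y$ are compatible. Put $Y=Z_{xy}$. By (∗), the arc leaving one of them, say $x$, covers $Y$. Let the cycle of $x$ have arcs $zx,xv,vz$, so that $v\in Y^+$.

Applying (∗∗) to $Y$ and $Z_{zx}$ gives $z\in Y^+$ and $y\in Z_{zx}^+$. Applying it to $Y$ and $Z_{xv}$ then gives $y\in Z_{xv}^+$. Hence $Z_{zx}$ and $Z_{xv}$ are linked. Their join has surplus at most two, but its tail spans three arcs. This contradicts (∗). ∎

**Lemma 5.2.** *Suppose, in addition, that $H$ satisfies (7), is plain, and has $\nu(H)\ge2r+1$. Then $D$ is a single cycle.*

*Proof.* The tight pairs with a given terminal $x$ in their tails all have the successor of $x$ in their heads. By (10) there is a greatest one, $T_x$.

By (10) and Theorem 5.1(b), tight pairs containing different terminals in their tails are not linked, and each has deficiency one. A reduced family with disjoint tails has value $m(V)$, so it consists of one tight pair for each terminal. Consequently every choice of one tight pair for each terminal is reduced and unlinked.

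Start with the family with disjoint tails, and replace its members by the $T_x$ one at a time. Since $\nu(H)-1\ge r+2$, Lemma 4.3 shows that the tails remain disjoint at each step.

Let $x,y$ lie on different cycles. If $T_x$ were linked to $\bar T_y$, then (11) would give $x\in T_y^+$ and $y\in T_x^+$. This would make $x,y$ compatible. So these pairs are not linked. We claim that
$$|T_y^-\cap S(T_x)|\ge h.$$
If $T_y^-$ avoids $T_x^+$, this follows from (8). Otherwise $T_y^+$ avoids $T_x^-$, and $T_y\wedge\bar T_x$ is a pair of deficiency
$$1+|T_x^-|-|T_y^-\cap S(T_x)|.$$
This is at most $m(T_y^-)=1$, and the claim again follows from (8).

If $D$ has more than one cycle, take $x$ on a shortest one. At least $r+1$ terminals lie on other cycles. Hence $|S(T_x)|\ge(r+1)h\ge k$, a contradiction. ∎

### 5.2 Graphs with large shredders

We now treat the case in which the splitting stops at a separator with many components. The idea of undoing earlier splits is used for hypergraph augmentation in [2].

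**Lemma 5.3.** *Let $G$ satisfy (7), and let $H=G+F$ satisfy $|F|+\lceil\nu(H)/2\rceil\le\lceil\nu(G)/2\rceil$. Suppose that $|K|=k-1$ and that $H-K$ has $\nu(H)\ge r+2$ components. Then*
$$a_k(G)\le\max\{b(G)-1,\ \lceil\nu(G)/2\rceil+\lfloor(r-1)/2\rfloor\}.$$

*Proof.* Let $R$ be the set of starting vertices of a minimum arc cover of $H$. We call its elements *roots*. Exactly one arc starts in each component of $H-K$, so the following holds.

> (L) Each component of $H-K$ contains exactly one root. Every non-empty subset $X$ of a component satisfies $n_H(X)\ge k-|X\cap R|$.

We shall modify $F$ and $R$, preserving (L) and the inequality $2|F|+|R|\le2\lceil\nu(G)/2\rceil$. Say that a pair *divides* $K$ if both its sides meet $K$.

**Claim 5.4.** *If (L) holds and $|R|\ge r+2$, then no deficient pair of $H$, or of $H-e$ for $e\in F$, divides $K$.*

*Proof.* Let $C_1,\dots,C_q$ be the components of $H-K$, numbered so that the deleted edge, if any, lies within $C_1\cup K$. Suppose that $Z$ is a counterexample. Put
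$$\alpha=|K\cap Z^-|,\qquad\beta=|K\cap Z^+|,\qquad s_i=|C_i\cap S(Z)|.$$
We may assume that $1\le\alpha\le\beta$. Since $Z$ is deficient,
$$\sum_i s_i\le\alpha+\beta\le k-1.\tag{13}$$

If $C_i$ meets $Z^-$, then $C_i\cap Z^-$ has at most $k-1-\beta+s_i$ neighbours after the deletion. By (L), $s_i\ge\beta$ if $i\ge2$, and $s_i\ge\beta-1$ if $i=1$. Likewise $s_i\ge\alpha$ if $i\ge2$ and $C_i$ meets $Z^+$. If $C_i$ meets neither side, then $s_i=|C_i|\ge h$.

Thus $s_i\ge\min\{\alpha,h\}$ for all $i\ge2$. Since $(q-1)h\ge k$, (13) forces $\alpha<h$. By (8), $Z^-$ then meets some $C_j$. As $q\ge4$, the sum in (13) is at least $\beta+2\alpha$ if $j\ge2$, and at least $\beta-1+3\alpha$ if $j=1$. Both exceed $\alpha+\beta$. ∎

Suppose that $|R|\ge r+2$ and that some $e\in F$ is not a bridge of $H-K$. This includes the case in which $e$ has an end in $K$. Let $x_1,\dots,x_j$, with $0\le j\le2$, be its ends outside $K$. They lie in a component $C$ which stays connected when $e$ is deleted. Choose roots $u_1,\dots,u_j$ in distinct other components. Replace $e$ by the edges $x_iu_i$, and remove the $u_i$ from $R$. Call the new graph $H'$.

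We need only check (L) for a set $X$ in the merged component. If $X\subseteq C$, deleting $e$ loses at most one neighbour. It does so only if $X$ contains some $x_i$, and then $u_i$ is a new neighbour.

Otherwise $X$ meets the old component $C'$ of some $u_i$, and $N_H(X\cap C')\subseteq N_{H'}(X)$. This supplies at least $k-1$ neighbours, and at least $k$ if $u_i\notin X$. If $u_i\in X$ and $X$ misses the root of $C$, then a path from $u_i$ through $C$ to that root supplies a further neighbour in $C$. So (L) is preserved.

The exchange lowers $|F|+|R|$ by one, does not increase $2|F|+|R|$, and leaves at least two roots. By Claim 5.4, no deficient pair of $H'$ divides $K$. Repeat the exchange for as long as possible, and denote the final objects again by $H,F,R$.

Add to $H$ a tree on $R$. We show that the result is $k$-connected. If not, it has a deficient pair $Z$, and we may assume that $Z^-$ avoids $K$. Let $C$ be a component of $H-K$ meeting $Z^-$. Then $N_H(C\cap Z^-)\subseteq S(Z)$. By (L), the root of $C$ lies in $Z^-$, and
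$$S(Z)=N_H(C\cap Z^-)\subseteq C\cup K.\tag{14}$$
The tree now forces all roots, and hence all other components, into $Z^-$. Each of these components has neighbourhood $K$ by (L), so $S(Z)=K$. But then $C\subseteq Z^-$ and $Z^+$ is empty, a contradiction.

Hence $a_k(G)\le|F|+|R|-1$. If every edge of $F$ is a bridge of $H-K$, then $G-K$ has $|F|+|R|$ components, and this bound is at most $b(G)-1$. Otherwise $|R|\le r+1$, and the bound is at most $\lceil\nu(G)/2\rceil+\lfloor|R|/2\rfloor-1$. ∎

### 5.3 The min-max theorems

Call a new edge *useful* if adding it lowers $\lceil\nu/2\rceil$.

**Theorem 5.5.** *If $\delta(G)\ge\lceil4k/3\rceil-2$, then*
$$a_k(G)=\max\{\lceil t(G)/2\rceil,\ b(G)-1,\ c(G)\}.$$
*For every $k\ge4$ this equality fails for some $(k-1)$-connected graph of minimum degree $\lceil4k/3\rceil-3$.*

*Proof.* The second assertion is Proposition 3.2 with $q=3$. For the first, take $r=2$. By Lemma 4.5 it suffices to prove that $a_k(G)\le\max\{\lceil\nu(G)/2\rceil,b(G)-1\}$.

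Add useful edges for as long as possible, obtaining $H=G+F$. Then
$$|F|+\lceil\nu(H)/2\rceil\le\lceil\nu(G)/2\rceil.$$
If $\nu(H)\le3$, then $a_k(H)\le\lceil\nu(H)/2\rceil$ by Lemma 2.2, and we are done. So assume that $\nu(H)\ge4$.

Suppose that $\nu(H)=2c(H)$, with $c(H)$ attained by $A$ and $B$. Then $A,\bar A,B,\bar B$ is a normal family whose dependency graph is a matching. Lemma 4.2(b) gives a useful edge, a contradiction. Hence $c(H)\le\lceil\nu(H)/2\rceil-1$, and $H$ is plain by Lemma 4.5.

Let $D$ be an Eulerian minimum arc cover of $H$. An admissible split $u,v$ would give $t(H+uv)\le\nu(H)-2$. Since $c(H+uv)\le c(H)$, Lemma 4.5 would make $uv$ useful. So there is no admissible split.

It follows that $D$ is a single cycle, by Theorem 5.1(a) if $\nu(H)=4$ and by Lemma 5.2 otherwise. Theorem 5.1(c) now provides the set $K$ required in Lemma 5.3, and that lemma completes the proof. ∎

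It remains to decide when the term $c(G)$ can be omitted.

**Lemma 5.6.** *If $\delta(G)\ge\lfloor3k/2\rfloor-3$, or if $G$ is $(k-1)$-connected, then $c(G)\le\lceil t(G)/2\rceil$.*

*Proof.* Let $A=(X,X')$ and $B=(Y,Y')$ be independent deficient pairs, named so that $X\subseteq S(B)$. Put $\gamma=p(A)+p(B)$. It suffices to find pairs with disjoint tails and total deficiency at least $2\gamma-1$.

If $p(A)=1$, take $A,B,\bar B$. This settles the $(k-1)$-connected case. So assume the degree bound and $p(A)\ge2$. By the first inequality in (8), each side of a pair of deficiency at least two has at least $\lfloor k/2\rfloor$ vertices.

If $X'$ meets both $Y$ and $Y'$, take $A$, $B\wedge\bar A$ and $\bar B\wedge\bar A$. Their total deficiency is at least
$$p(A)+2p(B)+2|X|-|S(A)|=2\gamma+2|X|-k\ge2\gamma-1.$$

Otherwise we may assume that $Y\subseteq S(A)$, and then, by symmetry, that $p(B)\ge2$. If $X'\cap Y'=\emptyset$, take $A,\bar A,B,\bar B$. If not, take $A$, $B$ and $\bar A\wedge\bar B$. The last pair has deficiency
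$$p(B)+|X|-|Y'-X'|\ge\gamma+|X|+|Y|-k\ge\gamma-1.\qquad∎$$

**Theorem 5.7.** *Let $k\ge4$. The least integer $d$ such that (1) holds for all graphs of minimum degree at least $d$ is*
$$\max\{\lfloor3k/2\rfloor-3,\ \lceil4k/3\rceil-2\},$$
*which equals $\lfloor3k/2\rfloor-3$ for $k\ge8$. Within the class of $(k-1)$-connected graphs, the least such integer is $\lceil4k/3\rceil-2$.*

*Proof.* Sufficiency follows from Theorem 5.5 and Lemma 5.6. Proposition 3.2 with $q=3$ gives a $(k-1)$-connected counterexample of minimum degree $\lceil4k/3\rceil-3$. For $k\ge6$, Proposition 3.1 with $j=2$ gives a counterexample of minimum degree $\lfloor3k/2\rfloor-4$. For $k=4,5$ the second term of the maximum is the larger. ∎

For smaller degrees the same argument gives an error bound which depends only on $r$.

**Theorem 5.8.** *If $r\ge2$ is an integer and $\delta(G)\ge k-2+k/(r+1)$, then*
$$a_k(G)\le\max\{b(G)-1,\ \lceil\nu(G)/2\rceil+r^2+r\}.$$

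*Proof.* Construct $H$ and $D$ as in the proof of Theorem 5.5. If $\nu(H)\le2r$, apply Lemma 2.2. If $H$ is not plain, apply Lemma 4.4.

If there is an admissible split $u,v$, then, since $uv$ is not useful,
$$\nu(H+uv)\ge\nu(H)-1>t(H+uv).$$
So $H+uv$ is not plain, and Lemma 4.4 gives $a_k(H)\le\nu(H)/2+r^2+r$.

In the remaining case $D$ is a single cycle by Lemma 5.2, and we apply Theorem 5.1(c) and Lemma 5.3. ∎

For $r\ge3$ and $k$ large, the graph of Proposition 3.2 with $q=r$ satisfies this degree condition. So the term $r^2+r$ cannot be replaced by anything smaller than $r-2$.

## 6 Algorithmic aspects

**Theorem 6.1.** *Given $k$ and a graph $G$ with $\delta(G)\ge\lceil4k/3\rceil-2$, a smallest set of new edges which makes $G$ $k$-connected can be found in polynomial time.*

*Proof.* By Theorem 2.1 we can test whether an edge is useful, and hence construct the graph $H$ in the proof of Theorem 5.5. If $H$ is $k$-connected, we stop. Otherwise, compute a minimum arc cover of $H$, and let $R$ be its set of starting vertices.

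If $\nu(H)\le3$, add all new edges within $R$ and delete redundant ones among them, as in Lemma 2.2.

If $\nu(H)\ge4$, we have shown that the set $K$ of Lemma 5.3 exists. Choose four roots. By Claim 5.4, a deficient pair with two of them in each side has a side which avoids $K$. Applying (14) to the two corresponding components shows that its separator is $K$. Thus one minimum vertex cut computation finds $K$. We then perform the exchanges of Lemma 5.3, of which there are at most $|F|+|R|$, and add a tree on the remaining roots.

In each case the resulting set has the size given by Theorem 5.5. ∎

## References

[1] H. Bai, J. Bang-Jensen and J. Yan, Sharp connectivity thresholds for mixed rigidity packings and improved bounds for highly connected orientations of graphs, arXiv:2609.24463, 2026.

[2] J. Bang-Jensen and B. Jackson, Augmenting hypergraphs by edges of size two, Math. Programming 84 (1999), 467–481.

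[3] J. Cheriyan and L. A. Végh, Approximating minimum-cost $k$-node connected subgraphs via independence-free graphs, SIAM J. Comput. 43 (2014), 1342–1362.

[4] A. Frank, Augmenting graphs to meet edge-connectivity requirements, SIAM J. Discrete Math. 5 (1992), 25–53.

[5] A. Frank and T. Jordán, Minimal edge-coverings of pairs of sets, J. Combin. Theory Ser. B 65 (1995), 73–110.

[6] A. Frank and L. A. Végh, An algorithm to increase the node-connectivity of a digraph by one, Discrete Optim. 5 (2008), 677–684.

[7] B. Jackson and T. Jordán, Independence free graphs and vertex connectivity augmentation, EGRES Technical Report TR-2001-04, revised 2002; J. Combin. Theory Ser. B 94 (2005), 31–77. Statement numbers refer to the report.

[8] T. Jordán, On the optimal vertex-connectivity augmentation, J. Combin. Theory Ser. B 63 (1995), 8–20.

[9] T. Korhonen and M. Thorup, Connectivity augmentation is fixed-parameter tractable, arXiv:2605.11757, 2026.

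[10] G. Liberman and Z. Nutov, On shredders and vertex connectivity augmentation, J. Discrete Algorithms 5 (2007), 91–101.

[11] L. A. Végh, Augmenting undirected node-connectivity by one, SIAM J. Discrete Math. 25 (2011), 695–718.
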